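# A short runtime analysis of the (1+1) evolution strategy with the 1/5-rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jägersküpper determined the runtime of the (1+1) evolution strategy on functions over $\mathbb{R}^n$ that increase with the distance from the optimum. With Gaussian mutations and the 1/5-rule, $O(n\log(1/\alpha))$ steps reduce the approximation error to an $\alpha$-fraction with overwhelming probability. With any isotropic mutations, $\Omega(n\log(1/\alpha))$ steps are needed in expectation.

Both bounds are given short, self-contained proofs here. The upper bound follows from two elementary Gaussian estimates by counting how often the mutation strength is raised. It needs neither a potential function nor an argument that the mutation strength does not become too large. The lower bound is Markov's inequality applied to the harmonic function $|\boldsymbol{x}|^{2-n}$.

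*Keywords:* Runtime analysis; Evolution strategies; 1/5-rule

## 1. Introduction

A method that sees a function $f:\mathbb{R}^n\to\mathbb{R}$ only through comparisons of its values must infer a suitable step length from these comparisons. Rechenberg's 1/5-rule [11] lengthens the steps when many of them succeed and shortens them when few do. Jägersküpper [7] proved that, on sphere-like functions, this rule gives the (1+1) evolution strategy ((1+1) ES) the best order of runtime that isotropic mutations allow. His result consists of a lower bound [7, Theorem 14] and a matching upper bound [7, Theorem 19]. The proof estimates areas of spherical caps, derives the expected gain of a step, and establishes a variant of Wald's equation. It then controls the mutation strength from both sides and treats runs of increases and runs of decreases separately.

Later analyses mostly concern a variant that adapts the mutation strength after every step. Akimoto, Auger, and Glasmachers [1] bound its expected runtime on the sphere. They use a drift theorem for truncated processes and a potential that penalizes a badly adapted mutation strength, and they verify the drift in three regimes. Morinaga et al. [10] carry this approach to strongly convex functions. He [5] covers smooth functions, again with a potential and three regimes. He also shows, by a coupling of Gaussian vectors, that long steps need not be proved to fail: if they succeed often, they make progress. Earlier, Glasmachers [3] had deduced progress from success by bounding the density of the mutant, at the cost of a factor that grows with $n$.

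Our upper bound is closest in spirit to these last two observations. We bound the density of the *logarithm of the mutant's distance from the optimum*, which takes one differentiation and gives the right order in $n$. After that, a count finishes the proof. If the mutation strength is raised often, there are many successes, and the error becomes small. If it is raised rarely, it becomes small itself, and the error is never more than $O(n)$ times as large. Counts of this kind are familiar from direct search [4,9], where sufficient progress is enforced by the acceptance test.

For the lower bound, exponentially small tail probabilities were already obtained by Jägersküpper [8], and Teytaud and Gelly [12] derive related bounds by counting the outcomes of comparisons. Our contribution here is the short derivation from Newton's shell theorem.

### 1.1. The algorithm

The (1+1) ES maintains a search point $\boldsymbol{c}\in\mathbb{R}^n$. In one *step* it draws a mutation vector $\boldsymbol{m}$ and evaluates the mutant $\boldsymbol{x}=\boldsymbol{c}+\boldsymbol{m}$. If $f(\boldsymbol{x})\le f(\boldsymbol{c})$, the step is *successful* and $\boldsymbol{x}$ replaces $\boldsymbol{c}$. Otherwise $\boldsymbol{c}$ is kept.

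### 1.2. Gaussian mutations and the 1/5-rule

A *Gaussian mutation* of *strength* $s>0$ is $\boldsymbol{m}=s\boldsymbol{z}$, where $\boldsymbol{z}$ is a standard normal vector independent of the past. Fix constants $a,b>0$ and $0<p<1/2$, and split the run into *phases* of $L=\Theta(n)$ steps. Within a phase $s$ is constant. Afterwards it is *raised* to $e^{a}s$ if the phase had more than $pL$ successes, and *lowered* to $e^{-b}s$ if it had fewer. For exactly $pL$ successes either action is allowed.

The classical choice is $L=n$, $p=1/5$, and $a=b=\ln 2$. As in [7], we call every such rule a 1/5-rule, and the proof covers all of them.

### 1.3. The function scenario

The function $f$ has a minimizer, which we take as the origin, and
$$|\boldsymbol{x}|<|\boldsymbol{y}|\ \Longrightarrow\ f(\boldsymbol{x})<f(\boldsymbol{y}),$$
where $|\cdot|$ is the Euclidean norm. Thus a step with $|\boldsymbol{x}|<|\boldsymbol{c}|$ is successful, and a successful step has $|\boldsymbol{x}|\le|\boldsymbol{c}|$. In particular, the *approximation error* $|\boldsymbol{c}|$ never increases.

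The run starts at a point other than the origin. The *runtime* $T_\alpha$ is the number of steps until the error is at most $\alpha$ times its initial value. *With overwhelming probability* means with probability $1-\exp(-\Omega(n^\varepsilon))$ for some constant $\varepsilon>0$.

Sections 2 and 3 examine a single mutation. Section 4 proves the lower bound, Section 5 proves the upper bound, and Section 6 concludes.

## 2. Isotropic mutations in general

**Definition 1.** A mutation vector is *isotropic* if, conditioned on the past of the run, it is distributed as $\ell\boldsymbol{v}$, where $\boldsymbol{v}$ is uniform on the unit sphere and the length $\ell\ge0$ is independent of $\boldsymbol{v}$.

The distribution of $\ell$ may depend on the past in any way. Gaussian mutations are an example.

For $n\ge3$ let $U(\boldsymbol{y}):=|\boldsymbol{y}|^{2-n}$. The next lemma is a form of Newton's shell theorem, and we include its classical proof.

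**Lemma 2.** *If $n\ge3$, $\boldsymbol{c}\ne\boldsymbol{0}$, and $\boldsymbol{m}$ is isotropic, then $\mathsf{E}[U(\boldsymbol{c}+\boldsymbol{m})]\le U(\boldsymbol{c})$.*

**Proof.** Condition on $\ell$, and write $\boldsymbol{c}=r\boldsymbol{w}$ with $r=|\boldsymbol{c}|$. The function $U$ is harmonic away from the origin. A function harmonic on a neighborhood of a closed ball has, at the center, its average over the boundary [2, Chapter 1]. Hence $\mathsf{E}[U(r\boldsymbol{w}+\ell\boldsymbol{v})]=r^{2-n}$ if $\ell<r$.

Since $|r\boldsymbol{w}+\ell\boldsymbol{v}|=|\ell\boldsymbol{w}+r\boldsymbol{v}|$, this expectation is symmetric in $r$ and $\ell$. For $\ell>r$ it therefore equals $\ell^{2-n}<r^{2-n}$. The case $\ell=r$ follows from Fatou's lemma as $\ell\uparrow r$. □

## 3. Gaussian mutations in the concrete scenario

Consider a step that mutates $\boldsymbol{c}\neq\boldsymbol{0}$ to $\boldsymbol{x}=\boldsymbol{c}+s\boldsymbol{z}$, and put
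$$\rho:=\frac{|\boldsymbol{c}|}{ns},\qquad Z:=-\frac{\langle\boldsymbol{c},\boldsymbol{z}\rangle}{|\boldsymbol{c}|}.$$
The variable $Z$ is standard normal, and $|\boldsymbol{z}|^2$ has mean $n$ and variance $2n$.

A large $\rho$ means a short step. Such a step succeeds with probability close to $1/2$. Estimates of this kind are well known (cf. [5, Lemma 1]).

**Lemma 3.** $\mathsf{P}\{|\boldsymbol{x}|<|\boldsymbol{c}|\}\ge 1/2-1/\sqrt{\rho}$.

**Proof.** We have $|\boldsymbol{x}|^2=|\boldsymbol{c}|^2-2s|\boldsymbol{c}|Z+s^2|\boldsymbol{z}|^2$, so the event in question is $Z>|\boldsymbol{z}|^2/(2n\rho)$. Let $h:=1/\sqrt\rho$. The density of $Z$ is below $1/2$, so $\mathsf{P}\{Z>h\}\ge1/2-h/2$. By Markov's inequality, $\mathsf{P}\{|\boldsymbol{z}|^2/(2n\rho)>h\}\le 1/(2\rho h)=h/2$. Subtracting the second bound from the first proves the claim. □

Unless the step is short, the mutant is unlikely to improve on $\boldsymbol{c}$ only slightly. This remains true however large $s$ is.

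**Lemma 4.** *For every $\delta>0$,*
$$\mathsf{P}\{e^{-\delta/n}|\boldsymbol{c}|<|\boldsymbol{x}|\le|\boldsymbol{c}|\}\le\delta\,(\rho+2).$$

**Proof.** Let $\varphi$ be the density of $\boldsymbol{x}$, let $B$ be the closed ball of radius $|\boldsymbol{c}|$ around the origin, and put
$$F(\tau):=\mathsf{P}\{\boldsymbol{x}\in e^{\tau}B\}=\int_B e^{n\tau}\varphi(e^{\tau}\boldsymbol{y})\,\mathrm{d}\boldsymbol{y}.$$
The integrand is smooth and $B$ is compact, so we may differentiate under the integral. Using $\nabla\varphi(\boldsymbol{y})=-\varphi(\boldsymbol{y})(\boldsymbol{y}-\boldsymbol{c})/s^2$ and undoing the substitution, we get
$$F'(\tau)=\mathsf{E}\Big[\Big(n-\frac{\langle\boldsymbol{x},\boldsymbol{x}-\boldsymbol{c}\rangle}{s^2}\Big)\,\mathbf{1}\{\boldsymbol{x}\in e^{\tau}B\}\Big].$$
Since $\langle\boldsymbol{x},\boldsymbol{x}-\boldsymbol{c}\rangle/s^2=|\boldsymbol{z}|^2-n\rho Z$,
$$F'(\tau)\le\mathsf{E}\big|n-|\boldsymbol{z}|^2\big|+n\rho\,\mathsf{E}|Z|\le\sqrt{2n}+n\rho\le n(\rho+2).$$
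The probability to be bounded is $F(0)-F(-\delta/n)$, which is thus at most $\delta(\rho+2)$. □

## 4. The runtime: Lower bound

Selection chooses between two points, so by Lemma 2 it can at most double the expectation of $U$.

**Theorem 5.** *Let $n\ge3$ and $0<\alpha\le1/2$, and put $N:=(n-2)\log_2(1/\alpha)$. In our scenario, the (1+1) ES with arbitrarily adapted isotropic mutations satisfies*
$$\mathsf{P}\{T_\alpha\le t\}\le2^{\,t-N}\quad(t=0,1,2,\dots)\qquad\text{and}\qquad\mathsf{E}[T_\alpha]>N-2.$$
*In particular, $\mathsf{E}[T_\alpha]=\Omega(n\log(1/\alpha))$, where $\alpha$ may depend on $n$.*

**Proof.** Let $\boldsymbol{c}_t$ be the search point after $t$ steps, which is almost surely nonzero, and let $\boldsymbol{x}_t$ be its mutant. Then $U(\boldsymbol{c}_{t+1})\le U(\boldsymbol{c}_t)+U(\boldsymbol{x}_t)$. Lemma 2, applied conditionally on the past, gives $\mathsf{E}[U(\boldsymbol{c}_t)]\le2^tU(\boldsymbol{c}_0)$ by induction.

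The error never increases, so $T_\alpha\le t$ implies $U(\boldsymbol{c}_t)\ge2^NU(\boldsymbol{c}_0)$. Markov's inequality yields the tail bound. Consequently,
$$\mathsf{E}[T_\alpha]\ge\sum_{t=0}^{\lfloor N\rfloor}\big(1-2^{\,t-N}\big)\ge\lfloor N\rfloor-1>N-2.$$
As $T_\alpha\ge1$, we also have $\mathsf{E}[T_\alpha]\ge\max\{1,N-2\}\ge N/3$. □

Thus halving the error takes more than $n-4$ steps in expectation, and more than $n/2$ steps with overwhelming probability. For $n\ge76$ the former bound also implies the explicit estimate $0.96(n-1)$ of [7, Theorem 13].

## 5. The runtime: Upper bound

We now use Gaussian mutations and a 1/5-rule. Let $s_i$ be the mutation strength in phase $i$, and let $d_i$ be the error at the start of that phase. Almost surely all $d_i$ are positive. As in [7], we assume $d_1/s_1=\Theta(n)$. Choose positive constants $\eta$, $K$, and $\delta$, independent of $n$, such that
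$$\eta=\min\Big\{\frac p3,\ \frac{1/2-p}{2}\Big\},\qquad K\ge\max\Big\{\frac{e^{b}}{\eta^{2}},\ \frac{d_1}{ns_1}\Big\},\qquad\delta=\frac{\eta}{K+2}.$$

Each step has its own value of $\rho=|\boldsymbol{c}|/(ns)$, which is determined before the mutation is drawn. We call the step

- a *miss* if $\rho\ge\eta^{-2}$ and the step is unsuccessful;
- *marginal* if $\rho\le K$ and $e^{-\delta/n}|\boldsymbol{c}|<|\boldsymbol{x}|\le|\boldsymbol{c}|$.

Conditioned on any past, a step is a miss with probability at most $1/2+\eta$ by Lemma 3, and marginal with probability at most $\eta$ by Lemma 4. We call a phase *regular* if it has fewer than $(1/2+2\eta)L$ misses and fewer than $2\eta L$ marginal steps.

We use the Chernoff–Hoeffding bound [6] in the following form. If each of $L$ successive events has probability at most $q$ conditioned on the past, then at least $(q+\eta)L$ of them occur with probability at most $e^{-2\eta^2L}$. (Independence is not needed: by successive conditioning, their number $X$ satisfies the binomial bound $\mathsf{E}[e^{\lambda X}]\le(1-q+qe^{\lambda})^L$ for $\lambda\ge0$.) A union bound gives
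$$\mathsf{P}\{\text{phases }1,\dots,k\text{ are all regular}\}\ge1-2k\,e^{-2\eta^2L}.\tag{1}$$

The rest of the argument is deterministic. Put $g:=\delta\eta L/n=\Theta(1)$.

**Lemma 6.** *Suppose that phases $1,\dots,k$ are regular. Then*

(i) *$d_i\le Kns_i$ for $1\le i\le k+1$;*

(ii) *if $s$ is raised after phase $i\le k$, then $d_{i+1}\le e^{-g}d_i$.*

**Proof.** (i) We use induction on $i$. The case $i=1$ holds by the choice of $K$. If $s$ is raised after phase $i$, the inequality persists because the error does not increase. If $s$ is lowered, the phase had at least $(1-p)L\ge(1/2+2\eta)L$ unsuccessful steps. By regularity one of them was not a miss, so it had $\rho<\eta^{-2}$. The search point $\boldsymbol{c}$ of that step satisfies
$$d_{i+1}\le|\boldsymbol{c}|<\eta^{-2}ns_i=\eta^{-2}e^{b}\,ns_{i+1}\le Kns_{i+1}.$$

(ii) By (i), every step of phase $i$ has $\rho\le K$. The phase has at least $pL\ge3\eta L$ successes, of which fewer than $2\eta L$ are marginal. Hence at least $\eta L$ steps each multiply the error by at most $e^{-\delta/n}$. □

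It remains to count the raises.

**Theorem 7.** *In our scenario, let the (1+1) ES use Gaussian mutations and a 1/5-rule, and let $d_1/s_1=\Theta(n)$. There are constants $C,\gamma>0$ such that, for all $0<\alpha\le1/2$,*
$$\mathsf{P}\{T_\alpha>Cn\ln(1/\alpha)\}\le C\ln(1/\alpha)\,e^{-\gamma n}.$$
*In particular, if $\alpha=\exp(-n^{O(1)})$, then $T_\alpha=O(n\log(1/\alpha))$ with overwhelming probability.*

**Proof.** Suppose that the first $k$ phases are regular and that $s$ is raised after exactly $u$ of them. Let $D:=\ln(d_1/d_{k+1})$. Lemma 6(ii) gives $u\le D/g$, and Lemma 6(i) gives
$$d_1e^{-D}=d_{k+1}\le Kns_{k+1}=Kns_1\,e^{au-b(k-u)}.$$
Taking logarithms and inserting the bound on $u$, we obtain
$$bk\le\Big(1+\frac{a+b}{g}\Big)D+\ln\frac{Kns_1}{d_1}.$$
Now choose
$$k:=\Big\lceil\frac1b\Big(\Big(1+\frac{a+b}{g}\Big)\ln\frac1\alpha+\ln\frac{Kns_1}{d_1}\Big)\Big\rceil .$$
For this $k$, regularity of the first $k$ phases forces $D\ge\ln(1/\alpha)$, that is, $T_\alpha\le kL$. By (1),
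$$\mathsf{P}\{T_\alpha>kL\}\le2k\,e^{-2\eta^2L}.$$
Since $g=\Theta(1)$, $1\le Kns_1/d_1=O(1)$, and $\alpha\le1/2$, we have $k=O(\ln(1/\alpha))$. Together with $L=\Theta(n)$, this proves the theorem. □

## 6. Conclusion

Theorems 5 and 7 contain Theorems 14 and 19 of [7], for every phase length $\Theta(n)$, every pair of constant adaptation factors, and every success threshold in $(0,1/2)$. For the accuracies considered in [7], the upper bound fails with probability only $e^{-\Omega(n)}$. This remains true as long as $\ln(1/\alpha)\le e^{\gamma n/2}$. No attempt has been made to optimize $C$ or $\gamma$.

The proof also shows why the rule works. Lowering the mutation strength certifies that the error is already $O(ns)$, and raising it certifies that the error has just shrunk by a constant factor. Every long sequence of decisions therefore forces a small error, in whatever order they occur.
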